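# The roots of the likelihood equations in Rao's score test of equicorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao's score test of equicorrelation, for a $p$-variate normal distribution with arbitrary variances, is evaluated at a root of likelihood equations which are solved numerically. We ask whether this root is unique and whether its choice can change the decision. There is never more than one root with a nonnegative correlation, and the root is unique for every sample if and only if $p\le3$. For $p\ge5$ the likelihood can have $p-1$ local maxima, and for $p\ge3$ the maximum likelihood degree is $p2^{p-1}$. Our main result is that the test-statistic certifies its own root: if it is at most $n/2$, where $n$ is the sample size, there is no other root. The constant $1/2$ is the best one valid in all dimensions. Hence the decision does not depend on the root when $n$ is at least twice the critical value, and the factor two cannot be lowered.

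## 1 Introduction

The equality of the correlation coefficients of a multivariate normal distribution is a classical hypothesis. Wilks (1946) treated it together with the equality of the variances, in which case the maximum likelihood estimators (MLEs) are explicit. For arbitrary variances, a structure also called heterogeneous compound symmetry, Lawley (1963) gave a large-sample test which avoids the MLEs; see also Aitkin et al. (1968).

Martín and Almaraz (2026) derived Rao's score test-statistic $T$ for Lawley's hypothesis. It is evaluated at a root of the restricted likelihood equations. They proved that, under the null hypothesis and with probability tending to one, there is a consistent root which is unique near the true parameter. For a given sample they compare the solutions reached from different starting values. This leaves open how many roots there are, and whether two users who find different roots can reach opposite decisions.

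This paper answers these questions by results which hold sample by sample. A root with nonnegative correlation exists exactly when the mean sample correlation is nonnegative, and it is then the only root of that kind. From $p=4$ onwards there can be several roots with negative correlation, and for large $p$ the MLE can be negative although the mean sample correlation is close to one. We also count the complex roots. Finally, we prove that a root with $T\le n/2$ is the only root, and that the constant is sharp.

The closest earlier results concern known variances. In that case Améndola and Zwiernik (2021) reduced the likelihood equation to a cubic and described its roots, and Alexandr and Hoşten (2024) studied the samples which lead to a given MLE. That model is affine in the covariance matrix, like those of Zwiernik et al. (2017), whereas ours is affine neither in the covariance matrix nor in its inverse. For unknown variances, Archakov and Hansen (2024) characterized the MLE of block correlation models implicitly. General methods for choosing among roots are reviewed by Small et al. (2000). We know of no earlier global uniqueness theorem or count of the roots for Lawley's hypothesis.

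Section 2 introduces the notation and three basic lemmas. Section 3 states the main results, first for the estimators and then for the test. Section 4 applies them to a real data set, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminary results

### 2.1 Notational aspects

Let $n>p\ge3$ and $k=p-1$; for $p=2$ the hypothesis imposes no restriction. Let $S$ be the sample covariance matrix, with divisor $n$, which we assume positive definite. Let $\widehat R=(r_{ij})$ be the sample correlation matrix and $\bar r$ the mean of its off-diagonal elements. The null hypothesis is

$$
\Sigma=\Lambda^{1/2}\{(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\}\Lambda^{1/2},\qquad \Lambda=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2),\quad -1/k<\rho<1 .
$$

We write $D_x$ for the diagonal matrix with diagonal $x$, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. We put $P=I-\mathbf 1\mathbf 1^\top/p$ and $B_S=\operatorname{diag}(S)-S/p$. The matrix $B_S$ is positive definite, because the largest eigenvalue of $\widehat R$ is less than $p$.

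Consider the parameters

$$
x_i=\frac1{\sigma_i\sqrt{1-\rho}}>0,\qquad t=-\frac{\rho}{1+k\rho}\in(-1/p,\infty),
$$

so that $t$ and $\rho$ have opposite signs. Then $\Sigma^{-1}=D_x(I+t\mathbf 1\mathbf 1^\top)D_x$. With the mean estimated by the sample mean, the log-likelihood is a constant minus $n/2$ times

$$
L(x,t)=\sum_i S_{ii}x_i^2+t\,x^\top Sx-2\sum_i\log x_i-\log(1+pt).
$$

A *root* is a stationary point of $L$ in the parameter space, that is, a solution there of

$$
x_i\{S_{ii}x_i+t(Sx)_i\}=1\quad(i=1,\dots,p),\qquad (1+pt)\,x^\top Sx=p. \tag{1}
$$

These are the estimating equations of Martín and Almaraz (2026, Section 3.1) for $\beta=0$. If $\widetilde\Sigma$ is the covariance matrix at a root, their test-statistic is

$$
T=\frac n2\operatorname{trace}\{(\widetilde\Sigma^{-1}S-I)^2\}.
$$

The test rejects when $T>c_\alpha$, the upper $\alpha$ quantile of the chi-square distribution with $(p+1)(p-2)/2$ degrees of freedom. By scale equivariance we may take $S=\widehat R$ when convenient.

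To each $(x,t)$ we attach

$$
\lambda=\frac1{1+pt},\qquad q=p\lambda,\qquad C=D_xSD_x,
$$

$$
w=\frac{C\mathbf 1}{q},\qquad d=w-\frac{\mathbf 1}{p},\qquad F=PCP-P .
$$

Equations (1) then read

$$
C_{ii}=1-(1-\lambda)w_i\quad(i=1,\dots,p),\qquad \mathbf 1^\top w=1. \tag{2}
$$

In particular, $\mathbf 1^\top C\mathbf 1=q$ and $\operatorname{trace}C=k+\lambda$ at a root.

### 2.2 Basic results

**Lemma 1.** *If $\mathbf 1^\top w=1$, the remaining equations of (2) are equivalent to $F_{ii}=-(1+\lambda)d_i$ for all $i$. At a root,*

$$
\frac{2T}{n}=2q|d|^2+\|F\|^2,\qquad |d|^2\le\frac{p-2}{p}\|F\|^2 .
$$

**Lemma 2.** *For each $t$, $L(\cdot,t)$ has a unique stationary point $x(t)$, which is its minimizer. The profile $\varphi(t)=L(x(t),t)$ is analytic and tends to infinity at both ends of $(-1/p,\infty)$. The roots correspond to the zeros of $\varphi'$, and at each of them*

$$
\varphi''(t)>\tfrac12q^2(1-|w|^2).
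$$

*Hence an interval of values of $t$ in which every root has $|w|\le1$ contains at most one root.*

Thus the MLE exists, and a unique root is the MLE. The existence and uniqueness of $x(t)$ is a known fact of matrix scaling (Marshall and Olkin, 1968).

**Lemma 3.** *Fix $x>0$ and let $C=D_xSD_x$. The roots correspond one-to-one to the stationary points of*

$$
G(y)=-2\sum_i\log y_i+\log(y^\top Cy)+k\log(y^\top B_Cy)
$$

*on the simplex $\{y>0:\mathbf 1^\top y=p\}$. The root associated with $y$ has its vector proportional to $D_xy$, and the MLEs correspond to the minimizers of $G$.*

## 3 Main results

### 3.1 Uniqueness of the restricted estimators

**Theorem 4.** *If $\bar r<0$, no root has $\rho\ge0$. If $\bar r\ge0$, exactly one root has $\rho\ge0$. It maximizes the likelihood over $\rho\ge0$, and its correlation satisfies*

$$
\bar r\le\tilde\rho\le\{\lambda_{\max}(\widehat R)-1\}/(p-1).
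$$

The proof uses only that $S$ has a positive diagonal and rank at least two. Theorem 4 therefore also holds for $3\le n\le p$.

**Theorem 5.** *There is exactly one root if either (a) $\sum_j\max(-r_{ij},0)\le1$ for every $i$, or (b) $p=3$.*

### 3.2 Multiple roots

**Theorem 6.** *For every $p\ge4$ there is a nonempty open set of matrices $S$ on which the likelihood has at least $p-2$ strict local maxima with $\rho<0$, and every MLE has $\rho<0$. For $p\ge5$ the set can be chosen so that $\bar r>\max(0,1-6/p)$. There is then a further local maximum with $\rho\ge\bar r$, making at least $p-1$ in all.*

Such a set has positive probability under every nonsingular normal distribution, for every $n>p$.

**Theorem 7.** *For $S$ outside a proper algebraic subset, equations (1) have exactly $p2^{p-1}$ complex solutions, with $x$ and $-x$ identified, and these give distinct matrices $\Sigma$.*

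The maximum likelihood degree is therefore $p2^{p-1}$. With known variances it is 3 in every dimension (Améndola and Zwiernik, 2021).

### 3.3 The test-statistic as a certificate of uniqueness

**Theorem 8.** *If $T\le n/2$ at some root, there is no other root. In particular, that root is the MLE.*

The condition is checked with the number which the test already computes. It requires no search over starting values, and no assumption on the distribution of the data.

**Theorem 9.** *Let $c>1/2$. For every sufficiently large even $p$ there is a positive definite $S$ which has a root with $T<cn$, while $T>np/4$ at every MLE.*

### 3.4 Consequences for the test

**Corollary 10.** *If $n\ge2c_\alpha$, all roots lead to the same decision, for every sample. Conversely, fix $\alpha\in(0,1)$ and $\gamma\in(0,2)$. For every sufficiently large even $p$ there is a sample with $n\ge\gamma c_\alpha$ for which the test accepts at one root and rejects at the MLE.*

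For $\alpha=0.05$ the condition is $n\ge23$ for $p=4$, $n\ge34$ for $p=5$ and $n\ge63$ for $p=7$.

**Corollary 11.** *Let $nW$ have the Wishart distribution with $n-1$ degrees of freedom and scale matrix $I_p$. Under the null hypothesis,*

$$
\Pr(\text{more than one root})\le\Pr(\operatorname{trace}W-\log\det W-p\ge1-\log2).
$$

The right side is free of $\rho$ and of the variances, and tends to zero as $n\to\infty$. The convergence is thus uniform up to the boundary $\rho=-1/k$. Drton (2008) obtained a bound of this kind for the Behrens–Fisher problem.

## 4 A real data example

Martín and Almaraz (2026) test equicorrelation for the heptathlon results of the 1988 Olympic Games, with $n=25$ and $p=7$, and find $T=82.40$. This exceeds $n/2$, so Theorem 8 does not apply, but their summary statistics suffice to verify Theorem 5(a).

Indeed, $(r_{ij}-\bar r)^2\ge4\bar r\max(-r_{ij},0)$ when $\bar r>0$. Condition (a) therefore holds whenever $\bar r>0$ and

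$$
\sum_{i<j}(r_{ij}-\bar r)^2\le4\bar r .
$$

The 21 correlations have mean $0.518$ and standard deviation $0.301$. Allowing for rounding, the left side is below $1.92$ and the right side is above $2.06$. The root is therefore unique, and $82.40$ is the only value the test-statistic can take.

## 5 Discussion

The likelihood of the equicorrelation model can have many local maxima, but only for samples which every root fits badly, in the sense that $T>n/2$. In fixed dimension, multiple roots therefore stop affecting the test at an explicit sample size, although they can still affect estimation under the alternative.

Three questions are not settled here. We do not know whether $p-1$ is the largest possible number of local maxima. The constant of Theorem 8 is optimal over all dimensions, but may be improvable for a given $p$. Finally, our results concern $\beta=0$. The robust tests of Martín and Almaraz (2026) with $\beta>0$ use weights which depend on the parameters, and these may create further roots.

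## Appendix A. Proofs

### A.1 Proof of Lemma 1

If $\mathbf 1^\top w=1$, then $F_{ii}=C_{ii}-2\lambda w_i+\lambda/p-1+1/p$. Hence

$$
F_{ii}+(1+\lambda)d_i=C_{ii}-1+(1-\lambda)w_i,
$$

which proves the equivalence.

Let $e=\mathbf 1/\sqrt p$ and $H=(I+t\mathbf 1\mathbf 1^\top)^{1/2}=P+\lambda^{-1/2}ee^\top$. At a root, $\widetilde\Sigma^{-1}S-I$ is similar to the symmetric matrix $E=HCH-I$. Its blocks are $e^\top Ee=0$, $PEe=\sqrt q\,d$ and $PEP=F$, which gives the formula for $T$.

Finally, $\mathbf 1^\top d=0$ gives $\|PD_dP\|^2=(1-2/p)|d|^2$. Therefore

$$
|d|^2\le(1+\lambda)|d|^2=-\langle F,PD_dP\rangle\le\|F\|\,|d|\sqrt{1-2/p}.\qquad\square
$$

### A.2 Proof of Lemma 2

The matrix $A_t=\operatorname{diag}(S)+tS=B_S+S/q$ is positive definite. So $L(\cdot,t)$ has a positive definite Hessian, and it tends to infinity at the boundary of the orthant and at infinity. Its minimizer $x(t)$ is its only stationary point, and is analytic by the implicit function theorem. We have

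$$
\varphi(t)\ge\min_{x>0}\Big\{x^\top B_Sx-2\sum_i\log x_i\Big\}-\log(1+pt), \tag{3}
$$

which gives the limit at $-1/p$. For $t>0$, the inequality $A_t\succeq tS$ gives $\varphi(t)\ge p\log t-\log(1+pt)+\text{const}$, and hence the limit at infinity. This is the only step which needs $S$ to be nonsingular.

Now $\varphi'(t)=x(t)^\top Sx(t)-p/(1+pt)$. Put $M=D_xA_tD_x=B_C+C/q$. Differentiating $(A_tx)_i=1/x_i$ gives $(I+M)D_x^{-1}x'=-qw$, so that

$$
\varphi''(t)=q^2\{1-2w^\top(I+M)^{-1}w\}.
$$

At a root the Cauchy–Schwarz inequality gives $C\succeq q\,ww^\top$. Thus $M\succ ww^\top$, and so $w^\top M^{-1}w<1$. The bound on $\varphi''$ follows from $4(I+M)^{-1}\preceq I+M^{-1}$.

The zeros of $\varphi'$ are isolated, and $\varphi''$ cannot be positive at two consecutive zeros. This proves the last assertion. $\square$

### A.3 Proof of Lemma 3

Write a general parameter as $(cD_xy,t')$, with $c>0$ and $y$ in the simplex. Put $u=c^2$ and $v=c^2(1+pt')/p$. In the smooth coordinates $(y,u,v)$, with $u,v>0$,

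$$
L=u\,y^\top B_Cy-k\log u+v\,y^\top Cy-\log v-2\sum_i\log y_i+\text{const}.
$$

For fixed $y$, the only stationary point in $(u,v)$ is the minimizer $u=k/y^\top B_Cy$, $v=1/y^\top Cy$. The minimum is $G(y)$ plus a constant. $\square$

### A.4 Proof of Theorem 4

At a root with $t\le0$ we have $\lambda\ge1$. Since $(C\mathbf 1)_i^2\le qC_{ii}$,

$$
|w|^2\le\frac{\operatorname{trace}C}{q}=\frac{k+\lambda}{p\lambda}\le1 .
$$

By Lemma 2 there is at most one such root, and $\varphi''>0$ there.

Take $S=\widehat R$. Then $x(0)=\mathbf 1$ and $\varphi'(0)=pk\bar r$. If $\bar r\ge0$, the minimum of $\varphi$ on $(-1/p,0]$ is attained at a zero of $\varphi'$. If $\bar r<0$, a root $t_0<0$ would make $\varphi'$ positive just to its right. There would then be a second root in $(t_0,0)$, which is impossible.

Let $Q(y)=y^\top\widehat Ry/|y|^2$. At the root, $Q(x)=p\lambda/(k+\lambda)=1+k\tilde\rho$, which gives the upper bound. The minimum of $L(\cdot,t)$ over the positive multiples of $y$ is, up to a term free of $y$,

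$$
p\log\{1+tQ(y)\}+\Big\{p\log|y|^2-2\sum_i\log y_i\Big\}.
$$

The whole expression is minimized at $y=x$. Its second term is minimized at $y=\mathbf 1$, by the inequality of arithmetic and geometric means. Hence $tQ(x)\le tQ(\mathbf 1)=t(1+k\bar r)$. This gives $\tilde\rho\ge\bar r$ if $t<0$, while $\tilde\rho=\bar r=0$ if $t=0$. $\square$

### A.5 Proof of Theorem 5

By Lemma 2 and A.4, it suffices to prove $|w|\le1$ at each root with $t>0$, that is, with $0<\lambda<1$.

(a) Take $S=\widehat R$ and let $x_i$ be the largest coordinate of $x$. Then

$$
(\widehat Rx)_i\ge x_i\Big\{1-\sum_j\max(-r_{ij},0)\Big\}\ge0,
$$

so $x_i\le1$ by (1). Thus $C_{jj}=x_j^2\le1$ for all $j$. By (2), $w$ is a probability vector, and so $|w|\le1$.

(b) The matrix $N=C-qww^\top$ is positive semidefinite and satisfies $N=PNP$. Its diagonal is

$$
N_{ii}=(1-\lambda)(1-w_i)+\lambda(1-3w_i^2).
$$

Since $N_{ii}\ge0$, each $m_i=1-w_i$ is positive.

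Suppose that $|w|^2=1+2h$ with $h>0$. Write $e_2,e_3$ for the elementary symmetric polynomials, and put $g=w+h\mathbf 1$. Then $\sum g_i>0$, $e_2(w)=-h$ and $e_2(g)=h+3h^2>0$. The two eigenvalues of $PD_gP$ on $\mathbf 1^\perp$ have sum $\frac23\sum g_i$ and product $\frac13e_2(g)$, so both are positive. Therefore

$$
\sum_i g_iN_{ii}=\langle N,PD_gP\rangle\ge0 .
$$

On the other hand, $\sum m_i=2$ and $e_2(m)=1-h<1$. Newton's inequality $e_2(m)^2\ge3e_3(m)\sum m_i$ gives $e_3(m)<1/6$. Hence $\sum w_i^3=1-3e_3(m)>1/2$. It follows that

$$
\sum_ig_i(1-w_i)=0,\qquad \sum_ig_i(1-3w_i^2)=1-3\sum_iw_i^3-6h^2<0 .
$$

So $\sum g_iN_{ii}<0$, a contradiction. $\square$

### A.6 Proof of Theorem 6

The curve $x(t)$ is a logarithmic barrier path. We bend it by means of widely separated scales, a device used for linear programming by Allamigeon et al. (2018). For small $\varepsilon>0$ define the positive definite matrix $S$ by

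$$
\begin{aligned}
y^\top Sy={}&(y_1+\dots+y_{p-1}-y_p)^2+(y_1-y_2)^2\\
&+\sum_{l=2}^{p-2}\varepsilon^{4l-6}(y_l-\varepsilon y_{l+1})^2+\varepsilon^{4p-10}y_{p-1}^2 .
\end{aligned}
$$

Its diagonal elements are bounded and at least one. Put $t_m=\varepsilon^{-2m}$, $\ell=2\log(1/\varepsilon)$ and $N_j=(j-1)(j+2)/2$. We claim that, as $\varepsilon\to0$,

$$
\varphi(t_m)=(N_j-m)\ell+O(1)\qquad\text{for }1\le j\le p-2,\quad m\in\{2j-2,\,2j-1\}. \tag{4}
$$

For the upper bound, take $y_l=\varepsilon^{j+1-l}$ for $2\le l\le j$ and $y_l=1$ for $j<l<p$. Take also $y_1=y_2$ and $y_p=\sum_{l<p}y_l$. The first two squares vanish, and so do those with $l\le j$. The others have coefficients at most $\varepsilon^{4j-2}\le1/t_m$. Hence the quadratic part of $L(y,t_m)$ is $O(1)$. Moreover, $-2\sum\log y_i=N_j\ell+O(1)$ and $\log(1+pt_m)=m\ell+O(1)$.

For the lower bound, $x=x(t_m)$ satisfies $\sum S_{ii}x_i^2+t_mx^\top Sx=p$. Hence $x=O(1)$ and $x_1-x_2=O(\varepsilon^m)=O(\varepsilon^{j-1})$. Also, for $2\le l\le j$,

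$$
x_l-\varepsilon x_{l+1}=O(\varepsilon^{m-2l+3})=O(\varepsilon^{j+1-l}).
$$

Downward induction gives $x_l=O(\varepsilon^{j+1-l})$ for $2\le l\le j$, and then $x_1=O(\varepsilon^{j-1})$. So $-2\sum\log x_i\ge N_j\ell-O(1)$, which proves (4).

Since $N_{j+1}-N_j=j+1$, (4) gives

$$
\varphi(t_{2j-2})-\varphi(t_{2j-1})=\ell+O(1)\qquad(1\le j\le p-2),
$$

$$
\varphi(t_{2j})-\varphi(t_{2j-1})=j\ell+O(1)\qquad(1\le j\le p-3).
$$

For small $\varepsilon$, $\varphi$ therefore has a local minimum in each interval $(t_{2j-2},t_{2j})$ with $1\le j\le p-3$, and another in $(t_{2p-6},\infty)$. These $p-2$ minima have $t>0$, and they are strict by analyticity.

As $\varepsilon\to0$, $S$ tends to a matrix of rank two with positive diagonal, so $B_S$ has a positive definite limit. By (3), $\varphi$ is bounded below on $t\le0$, uniformly in $\varepsilon$. Since $\varphi(t_1)\to-\infty$, every MLE has $t>0$ for small $\varepsilon$.

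The limit of $S$ has diagonal $(2,2,1,\dots,1)$, which gives

$$
\bar r\to\frac{(p-4+\sqrt2)^2-p}{p(p-1)} .
$$

For $p\ge5$ this exceeds $\max(0,1-6/p)$, and Theorem 4 supplies the further local maximum.

Finally, fix a small $\varepsilon$. The conclusions rest on finitely many strict inequalities between continuous functions of $S$, so they persist on an open set. $\square$

### A.7 Proof of Theorem 7

The number $p2^{p-1}$ is the one given by Catanese et al. (2006) for $p$ hyperplanes and two generic quadrics in $\mathbb P^{p-1}$. The two quadrics of Lemma 3 are not generic, so we count directly.

For generic $S$, every principal submatrix of $\widehat R$ has simple eigenvalues. Indeed, none of the finitely many discriminants vanishes identically, as tridiagonal matrices show. Assume this property and take $S=\widehat R$. On $\mathbb P^{p-1}\times\mathbb P^1$ consider the $p$ equations of bidegree $(2,1)$

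$$
x_i\{(uB_S+vS)x\}_i=v\,x^\top Sx,\qquad i=1,\dots,p. \tag{5}
$$

Suppose that a solution has $v\,x^\top Sx=0$, and let $K$ be the support of $x$. Then $(uB_S+vS)_{KK}\,x_K=0$. Since $B_S$ is positive definite, $v\ne0$, so $x^\top Sx=0$. Moreover,

$$
ux_K+(v-u/p)\widehat R_{KK}x_K=0 .
$$

Here $v\ne u/p$, since otherwise $u=v=0$. Thus $x_K$ is an eigenvector of $\widehat R_{KK}$, and by simplicity it is a complex multiple of a real vector. This contradicts $x^\top Sx=0$.

So both sides of (5) are nonzero at every solution. Summing (5) gives $u\,x^\top B_Sx=kv\,x^\top Sx$, so $u$, $v$ and all the $x_i$ are nonzero. The solution set is projective and lies in an affine chart, hence it is finite. By Bézout's theorem for products of projective spaces (Shafarevich, 2013, Chapter 4), its size, counted with multiplicity, is the coefficient of $a^{p-1}b$ in $(2a+b)^p$. This is $p2^{p-1}$. The normalization $u=1$, $v\,x^\top Sx=1$ determines $x$ up to sign, and turns (5) into (1) with $t=v-1/p$.

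We next show that the solutions are generically simple. For fixed $(x,t)$, with all $x_i\ne0$ and $1+pt\ne0$, equations (1) are $p+1$ affine conditions on $S$. A dependence among their linear parts would read

$$
D_a+\tfrac t2(a\mathbf 1^\top+\mathbf 1a^\top)+b\mathbf 1\mathbf 1^\top=0
$$

for a vector $a$ and a scalar $b$. As $p\ge3$, the off-diagonal entries force $ta_i+b=0$ for all $i$. The diagonal then gives $a=0$, and so $b=0$. Hence (1) defines a smooth variety of triples $(x,t,S)$, of dimension $p(p+1)/2$. By generic smoothness, its generic fibre over $S$ is reduced.

Finally, a solution with $t=0$ requires $\zeta^\top\widehat R\zeta=p$ for some sign vector $\zeta$, which fails generically. If $t\ne0$, the off-diagonal entries $tx_ix_j$ of $\Sigma^{-1}$ determine each $tx_i^2$. The diagonal entries $(1+t)x_i^2$ then determine $t$ and $\pm x$. $\square$

### A.8 Proof of Theorem 8

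Let $C,q,w,d,F$ refer to the given root, and write $B=B_C$. By Lemma 1 and (2),

$$
2q|d|^2+\|F\|^2\le1,\qquad |d|^2\le\frac{p-2}p,\qquad C\mathbf 1=qw,\qquad B\mathbf 1=\mathbf 1-w. \tag{6}
$$

Suppose that there is another root. By Lemma 3, $G$ is stationary at some $y=\mathbf 1+\eta>0$ with $\mathbf 1^\top\eta=0$ and $b=|\eta|>0$. Its derivative in the direction $\eta$ vanishes, which means that

$$
J+U+V=0, \tag{7}
$$

where

$$
J=-\sum_i\frac{\eta_i}{1+\eta_i}=\sum_i\frac{\eta_i^2}{1+\eta_i}>0,\qquad U=\frac{\eta^\top Cy}{y^\top Cy},\qquad V=k\,\frac{\eta^\top By}{y^\top By}.
$$

Put $m=w^\top\eta=d^\top\eta$. Then $\mathbf 1^\top Cy=q(1+m)$ and $\mathbf 1^\top By=k-m$. The Cauchy–Schwarz inequality gives $y^\top Cy\ge q(1+m)^2$ and $y^\top By\ge(k-m)^2/k$. Therefore, if $-1<m<k$,

$$
U+V=1-\frac{q(1+m)}{y^\top Cy}+k-\frac{k(k-m)}{y^\top By}\ge\frac m{1+m}-\frac{km}{k-m}=-\omega(m),
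$$

where

$$
\omega(m)=\frac{m^2}{1+m}+\frac{m^2}{k-m}.
$$

We shall prove that $-1<m<k$ and $J>\omega(m)$, which contradicts (7).

*Case $m\ge0$.* Put $s=b\sqrt{k/p}$. By (6), $m<s$. Since $p+b^2=|y|^2<p^2$, we have $s<k$. Since $\mathbf 1^\top\eta=0$, each $\eta_i\le s$.

We use a Gauss–Radau bound, as in Bai and Golub (1997). Let $f(z)=z^2/(1+z)$. Let $\pi$ be the quadratic polynomial which agrees with $f$ at $s$, and agrees with it to first order at $-s/k$. The cubic $(1+z)\{f(z)-\pi(z)\}$ equals one at $z=-1$, so

$$
f(z)-\pi(z)=\frac{(s-z)(z+s/k)^2}{(1+z)(1+s)(1-s/k)^2}\ge0\qquad(-1<z\le s).
$$

The vectors $\eta$ and $(s,-s/k,\dots,-s/k)$ have the same sum and the same sum of squares. Hence

$$
J\ge\sum_i\pi(\eta_i)=f(s)+kf(-s/k)=\omega(s)>\omega(m),
$$

because $\omega$ is strictly increasing on $[0,k)$.

*Case $m=-a<0$.* Here $\eta^\top By=a+\eta^\top B\eta>0$, so $V>0$. Then (7) forces $U<0$, that is,

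$$
\eta^\top C\eta<qa .
$$

Since $q^2a^2=(\eta^\top C\mathbf 1)^2\le q\,\eta^\top C\eta$, it follows that $a<1$.

Let $N=\eta\eta^\top/b^2$, so that $\|N\|=1$ and $\eta^\top C\eta=b^2(1+\langle F,N\rangle)$. By (6),

$$
2ab^2(1+\langle F,N\rangle)<2qa^2\le2q|d|^2b^2\le(1-\|F\|^2)b^2 .
$$

Dividing by $b^2$ and completing the square gives

$$
\|F+aN\|<1-a .
$$

Now we use the equations for the variances. By Lemma 1, $\langle F,D_\eta\rangle=(1+\lambda)a\ge a$. Also $\langle N,D_\eta\rangle=\sum\eta_i^3/b^2$. Therefore

$$
\frac a{b^2}\sum_i\eta_i^2(1+\eta_i)\le\langle F+aN,D_\eta\rangle<(1-a)b .
$$

The Cauchy–Schwarz inequality gives $b^4\le J\sum\eta_i^2(1+\eta_i)$, and so $J>ab/(1-a)$. By (6), $b\ge a\sqrt{p/(p-2)}\ge a(1+1/k)$. Consequently

$$
J>\frac{a^2}{1-a}+\frac{a^2}{k(1-a)}>\frac{a^2}{1-a}+\frac{a^2}{k+a}=\omega(m).\qquad\square
$$

### A.9 Proof of Theorem 9

Let $p\ge6$ be even, let $\zeta\in\{-1,1\}^p$ have sum zero, and let $0\le\tau\le1/p$. Define

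$$
F=-f\Big(\frac{\zeta\zeta^\top}p-\frac Pk\Big)-\frac{2(p+1)}{p(p-2)}PD_\zeta P,\qquad f=\frac k{p-2}\Big(1-\frac4p-\tau\Big),
$$

$$
S=P+F+\frac{\mathbf 1\mathbf 1^\top+2\zeta\mathbf 1^\top+2\cdot\mathbf 1\zeta^\top}{p^2}.
$$

Since $PD_\zeta P\zeta=0$, the span of $\mathbf 1$ and $\zeta$ is invariant under $S$. In the orthonormal basis $\mathbf 1/\sqrt p$, $\zeta/\sqrt p$, the restriction of $S$ is

$$
\begin{pmatrix}1/p&2/p\\2/p&4/p+\tau\end{pmatrix}.
$$

On the orthogonal complement the eigenvalues of $S$ are $1+f/k\pm2(p+1)/\{p(p-2)\}$, which are positive and equal to $1+O(1/p)$. So $S$ is positive definite for $\tau>0$. For $\tau=0$ its kernel is spanned by the positive vector $z=\mathbf 1-\zeta/2$.

Take $x=\mathbf 1$ and $t=k/p$. Then $\lambda=1/p$, $q=1$, $d=2\zeta/p$ and $F_{ii}=-(1+\lambda)d_i$. By Lemma 1 this is a root, and

$$
\frac{2T}n=\frac8p+\Big(1-\frac4p-\tau\Big)^2+O(1/p)=1+O(1/p),
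$$

uniformly in $\tau$. Thus $T<cn$ for large $p$.

Now fix $p$, let $\tau\to0$, and apply Lemma 3 with $C=S$. On the simplex the first term of $G$ is nonnegative and the third is uniformly bounded, while $G(z)\to-\infty$. The minimizers $y$ of $G$ therefore satisfy $y^\top Sy\to0$, and hence $y\to z$.

Denote the quantities at an MLE by primes. We have

$$
\frac{p\lambda'}{k+\lambda'}=\frac{y^\top Sy}{\sum_iS_{ii}y_i^2}\to0,
$$

so $\lambda'\to0$ and $C'_{ii}\to kS_{ii}z_i^2/\sum_jS_{jj}z_j^2$. Here $S_{ii}=1+O(1/p)$, half of the $z_i^2$ equal $1/4$, and the others equal $9/4$. By (2), the limits of the $d_i'$ are $\pm4/5+O(1/p)$. For large $p$, and then small $\tau$, Lemma 1 gives $2T'/n\ge|d'|^2>p/2$. $\square$

### A.10 Proof of Corollary 10

If $n\ge2c_\alpha$ and the test accepts at some root, that root is unique by Theorem 8. Otherwise the test rejects at every root.

For the converse, choose $c\in(1/2,1/\gamma)$ and $n=\lfloor c_\alpha/c\rfloor$. Since $c_\alpha\sim p^2/2$, for large $p$ we have $n>p$, $n\ge\gamma c_\alpha$ and $cn\le c_\alpha<np/4$. Every positive definite matrix is the covariance matrix of some sample of size $n>p$, so Theorem 9 applies. $\square$

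### A.11 Proof of Corollary 11

Let $1+z_1,\dots,1+z_p$ be the eigenvalues of $\widetilde\Sigma^{-1}S$ at an MLE. If there is more than one root, then $\sum z_j^2>1$ by Theorem 8.

Put $h(z)=z-\log(1+z)$. The ratio $h(z)/z^2=\int_0^1s(1+sz)^{-1}ds$ is decreasing, and $h$ is increasing on $[1,\infty)$. Hence $h(z)\ge(1-\log2)\min(z^2,1)$, and so

$$
1-\log2\le\sum_jh(z_j)=\min L-\log\det S-p .
$$

The minimum of $L$ is at most its value at the true parameter. The right side is therefore at most $\operatorname{trace}W-\log\det W-p$ with $W=\Sigma^{-1/2}S\Sigma^{-1/2}$, which has the stated distribution. $\square$
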